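# On uniqueness of the Kusuoka integral representation among all coherent risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A comonotonic law invariant coherent risk measure on $L_p[0,1]$, $1\le p<\infty$, is an integral of Average Value-at-Risk measures with respect to a unique probability measure $\mu$. We determine how much of this uniqueness remains when arbitrary coherent risk measures are allowed under the integral sign. Almost all terms of every such mixture are law invariant iff $\mu$ has no atom at zero and dominates no positive multiple of Lebesgue measure on an interval. For general $\mu$ we identify the part of the integral that is present in every mixture, and we write the rest as a countable combination of risk measures having no law invariant component. Finitely many terms do not always suffice. If an Average Value-at-Risk of level in $(0,1)$ is mixed with a small weight $\varepsilon$ of the Gini risk measure, the number of terms needed to eliminate it is of exact order $1/\varepsilon$.

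**Key Words:** coherent risk measures, law invariance, Average Value-at-Risk, Kusuoka representation, supermodular set functions

## 1 Introduction

We study how far the integral form of the Kusuoka representation [6] is unique. Shapiro [15] proved uniqueness when the integrands are Average Value-at-Risk measures. Here the integrands may be any coherent risk measures, and the answer depends on a local property of the mixing measure. We begin with the setting.

Throughout, $(\Omega,\mathcal F,P)$ is the interval $[0,1)$ with its Borel sets and Lebesgue measure. We put $\mathcal Z:=L_p(\Omega,\mathcal F,P)$, where $p\in[1,\infty)$, and denote the conjugate exponent by $q$. A *coherent risk measure* [3] is a monotone, convex, positively homogeneous functional $\rho:\mathcal Z\to\mathbb R$ with $\rho(Z+a)=\rho(Z)+a$ for constants $a$. Such functionals are norm continuous [13], and hence Lipschitz. The total mass of a measure $\nu$ is written $|\nu|$, and $\ell_I$ is Lebesgue measure restricted to $I$.

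Let $\mathsf{V@R}_\tau(Z)$ be the $\tau$-quantile of $Z$, and let $\mathsf{AV@R}_\alpha(Z):=(1-\alpha)^{-1}\int_\alpha^1\mathsf{V@R}_\tau(Z)d\tau$. For a finite measure $\mu$ on $[0,1)$ put

$$\rho_\mu(Z):=\int\mathsf{AV@R}_\alpha(Z)\,d\mu(\alpha)=\int_0^1\eta_\mu(\tau)\mathsf{V@R}_\tau(Z)\,d\tau,\qquad \eta_\mu(\tau):=\int_{[0,\tau]}\frac{d\mu(\alpha)}{1-\alpha}.\tag{1.1}$$

This functional is real valued and continuous on $\mathcal Z$ iff $\eta_\mu\in L_q$.

- In what follows $\mu$ is a probability measure on $[0,1)$ with $\eta_\mu\in L_q$.

These $\rho_\mu$ are the spectral risk measures of Acerbi [1]. By [15, Theorem 3.1] they are exactly the comonotonic law invariant coherent risk measures on $\mathcal Z$, and $\rho_\mu$ determines $\mu$.

**Definition 1.1** *A* mixture representation *of $\rho$ consists of a probability space $(S,\mathcal S,\pi)$ and coherent risk measures $\rho_s:\mathcal Z\to\mathbb R$ such that, for every $Z\in\mathcal Z$, the function $s\mapsto\rho_s(Z)$ is integrable and*

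$$\rho(Z)=\int_S\rho_s(Z)\,d\pi(s).\tag{1.2}$$

*If $\rho=\lambda\rho'+(1-\lambda)\rho''$ with $\rho',\rho''$ coherent and $\lambda\in(0,1]$, then $\rho'$ is a* component *of $\rho$ with weight $\lambda$. A coherent risk measure is* totally asymmetric *if none of its components is law invariant.*

The strongest form of uniqueness would say that every mixture representation of $\rho_\mu$ merely regroups the integral (1.1). This can fail. The expectation is the average of the conditional expectations on the two halves of $\Omega$. For a less obvious example, let $Z'$ be an independent copy of $Z$, and let $T_s(\omega):=\omega+s \bmod 1$. The *Gini risk measure*, which has $\eta_\mu(\tau)=2\tau$, satisfies

$$\Gamma(Z):=\mathbb E\max\{Z,Z'\}=\int_0^1\mathbb E\max\{Z,Z\circ T_s\}\,ds.\tag{1.3}$$

For $0<s<1$ the integrand is coherent and is not law invariant.

**Definition 1.2** *An interval $I=[a,b]\subset(0,1)$, $a<b$, is* flexible *if $\mu\ge c\,\ell_I$ for some $c>0$. The* rigid set *$R=R(\mu)$ consists of the points of $(0,1)$ that lie in no flexible interval.*

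Theorem 3.1 shows that the part of (1.1) carried by $R$ is present in every mixture representation. It also shows that all of the remaining part can be replaced by totally asymmetric risk measures. In particular, the strongest form of uniqueness holds iff $\mu(R)=1$. This includes all singular $\mu$ without an atom at zero, and also some $\mu$ with a bounded density and full support. Theorem 4.1 bounds from below the number of terms that such a replacement needs, and shows that the order of the bound is attained.

Let us relate this to earlier work. Pichler and Shapiro [10] answered the question left open in [15] by proving that there is a smallest closed Kusuoka set. As in [15], all risk measures in their representations are law invariant by construction.

The closest work without this restriction concerns extreme supermodular set functions. Extremality of games of the form $(m(A)-\alpha)_+$, with $m$ additive, was studied by Rosenmüller and Weidner [12], see also [11], and we claim no novelty for the case of a Dirac measure $\mu$. On a finite set, Ardila, Castillo, Eur and Postnikov [2, Proposition 6.9 and Theorem 8.4] show that the symmetric submodular functions form a simplicial cone whose rays are extreme among all submodular functions, modulo additive ones. Formula (1.3) is a continuous analogue of the classical decomposition of the permutohedron into segments. We are not aware of an earlier criterion for a general mixing measure.

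## 2 A reduction to set functions

Let $\mathcal K$ be the cone of monotone functions $v:\mathcal F\to\mathbb R$ with $v(\emptyset)=0$ that are *supermodular*,

$$v(A\cup B)+v(A\cap B)-v(A)-v(B)\ge0,\tag{2.1}$$

and satisfy $|v(A)-v(B)|\le C\,P(A\triangle B)^{1/p}$ for some $C$. We call $v$ *Lipschitz* if the last bound holds with exponent one. For $|Z|\le M$ put

$$\mathcal C_v(Z):=Mv(\Omega)-\int_{-M}^Mv(\{Z\le z\})\,dz.\tag{2.2}$$

This is minus the Choquet integral of $-Z$. We use the following classical fact [5, 14].

**(P1)** If $v$ is monotone and supermodular on a sigma algebra and $v(\emptyset)=0$, then on bounded measurable functions $\mathcal C_v$ is monotone, sublinear and additive on comonotonic pairs. Moreover, $\mathcal C_v(Z+a)=\mathcal C_v(Z)+av(\Omega)$.

The *game* of a coherent risk measure $\rho$ is $v(A):=-\rho(-\mathbf 1_A)$. It has all the properties defining $\mathcal K$, except possibly (2.1). If $Z$ takes values $z_1<\dots<z_n$, then $Z=z_n-\sum_{i<n}(z_{i+1}-z_i)\mathbf 1_{\{Z\le z_i\}}$. Subadditivity therefore gives

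$$\rho(Z)\le\mathcal C_v(Z).\tag{2.3}$$

If equality holds for $Z=-\mathbf 1_A-\mathbf 1_B$, then subadditivity also gives (2.1). We obtain two further properties.

**(P2)** If $\rho=\lambda\rho'+(1-\lambda)\rho''$ is additive on bounded comonotonic pairs, then so are $\lambda\rho'$ and $(1-\lambda)\rho''$, since both are subadditive. Hence the games $v',v''$ of $\rho',\rho''$ satisfy $\lambda v',(1-\lambda)v''\in\mathcal K$.

**(P3)** If $v\in\mathcal K$ is Lipschitz and $v(\Omega)=1$, then $\mathcal C_v$ is Lipschitz in the $L_1$ norm by (2.2). It therefore extends to a coherent risk measure on $\mathcal Z$, whose game is $v$.

For a measure $w$ on $[0,1)$ with $\int(1-\alpha)dw<\infty$ define

$$g_w(t):=\int(t-\alpha)_+\,dw(\alpha),\qquad v_w(A):=g_w(P(A)).$$

Then $g_w''=w$ on $(0,1)$ and $g_w'(0)=w(\{0\})$. Here and below, first derivatives are right derivatives and second derivatives are measures. If $d\nu=(1-\alpha)dw$, then $\rho_\nu=\mathcal C_{v_w}$ on bounded variables. We write $dw_\mu:=(1-\alpha)^{-1}d\mu$. Replacing $\mu$ by $w_\mu$ in Definition 1.2 does not change the flexible intervals.

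Let $\mathcal G\subset\mathcal F$ be a finite algebra whose atoms have positive probability. The $\mathcal G$-measurable functions $u:\Omega\to[0,1]$ form a finite dimensional cube. We write $\bar u:=\mathbb E[u]$ and identify numbers with constant functions. A continuous function $F$ on the cube is *ultramodular* [7] if

$$F(u+e+e')-F(u+e)-F(u+e')+F(u)\ge0$$

whenever $e,e'\ge0$ and the four points lie in the cube. By mollification, this holds iff all second partial derivatives of $F$, including the diagonal ones, are nonnegative distributions in the interior of the cube. Such an $F$ is convex along nonnegative directions, and $A\mapsto F(\mathbb E[\mathbf 1_A|\mathcal G])$ is supermodular.

**(P4)** Let $F$ be ultramodular, with $F(0)=0$ and $\liminf_{\delta\downarrow0}F(\delta e)/\delta\ge0$ for all $e\ge0$. Then $F$ is nondecreasing, because $F(u+e)-F(u)\ge F(e)\ge F(\delta e)/\delta$.

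Let $\mathcal D_k$ be the algebra generated by the $2^k$ dyadic intervals of length $2^{-k}$, and let $\mathcal U_k$ be its cube. For $u\in\mathcal U_k$ and $l\ge k$, form a random set $X_l(u)$ by including the atoms of $\mathcal D_l$ independently, each with probability equal to the value of $u$ on it. The next lemma takes a limit of Owen's multilinear extensions [9]. The result is an extension to ideal sets in the spirit of Aumann and Shapley [4].

**Lemma 2.1** *For $v\in\mathcal K$ the limit $\hat v(u):=\lim_{l\to\infty}\mathbb E\,v(X_l(u))$ exists. On each $\mathcal U_k$ it is continuous, nondecreasing and ultramodular, and it is a bounded pointwise limit of ultramodular polynomials. For dyadic sets $A$ we have $\hat v(\mathbf 1_A)=v(A)$. If $v(A)=\Phi(\mathbb E[\mathbf 1_A|\mathcal D_k])$ with $\Phi$ continuous, then $\hat v(u)=\Phi(\mathbb E[u|\mathcal D_k])$.*

**Proof.** The function $F_l(u):=\mathbb E\,v(X_l(u))$ is affine and nondecreasing in each coordinate of $\mathcal U_l$. Its mixed second derivatives are averages of expressions (2.1), so it is ultramodular.

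Suppose that an atom included with probability $z$ is replaced by its two halves, included independently. The expectation then decreases by $z(1-z)$ times an average of expressions (2.1). Thus $0\le F_{l+1}\le F_l$ on $\mathcal U_l$, and the limit exists.

Generate $X_l(u)$ and $X_l(u')$ from the same uniform variables. Jensen's inequality gives $|F_l(u)-F_l(u')|\le C\|u-u'\|_1^{1/p}$, which proves continuity. Finally, $X_l(\mathbf 1_A)=A$, and $\mathbb E[\mathbf 1_{X_l(u)}|\mathcal D_k]\to\mathbb E[u|\mathcal D_k]$ in probability by the law of large numbers. ∎

## 3 Mixture representations

Let $V$ be the union of the flexible intervals and $U$ the union of their interiors. Every point of $V\setminus U$ is an endpoint of a component of $U$. Hence $V$ is a union of countably many flexible intervals, and $R=(0,1)\setminus V$ is a Borel set.

**Theorem 3.1** (i) *For every mixture representation (1.2) of $\rho_\mu$ there are measures $\nu_s$ on $R$, measurable in $s$, with $|\nu_s|\le1$ and $\int\nu_s\,d\pi(s)=\mu|_R$, such that for $\pi$-almost every $s$*

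$$\rho_s=\rho_{\nu_s}+(1-|\nu_s|)\rho_s'\tag{3.1}$$

*with $\rho_s'$ coherent.*

(ii) *There are at most countably many totally asymmetric coherent risk measures $\rho_j:\mathcal Z\to\mathbb R$ and weights $\lambda_j>0$, with $\sum_j\lambda_j=1-\mu(R)$, such that*

$$\rho_\mu(Z)=\int_R\mathsf{AV@R}_\alpha(Z)\,d\mu(\alpha)+\sum_j\lambda_j\rho_j(Z),\qquad\forall Z\in\mathcal Z.\tag{3.2}$$

Thus $\mu(R)$ is exactly the weight of law invariant components that no mixture representation can avoid.

**Corollary 3.1** *The following are equivalent:* (a) *in every mixture representation of $\rho_\mu$, almost all $\rho_s$ are law invariant;* (b) *every component of $\rho_\mu$ is law invariant;* (c) *$\mu(\{0\})=0$ and $\mu$ has no flexible interval. In that case every mixture representation has $\rho_s=\rho_{\nu_s}$ almost surely, where the $\nu_s$ are probability measures with average $\mu$.*

**Proof.** Condition (c) says that $\mu(R)=1$. It forces $|\nu_s|=1$ almost surely in (3.1), which gives (a) and the last assertion. Mixtures of two terms show that (a) implies (b). If $\mu(R)<1$, then any $\rho_j$ in (3.2) is a component of $\rho_\mu$ that is not law invariant. ∎

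Part (i) of the theorem needs three lemmas. The first is where the definition of $R$ enters.

**Lemma 3.1** *Let $J\subset(0,1)$ be an open interval. Let $\xi_s:J\to\mathbb R$, $s\in S$, be right continuous functions of locally bounded variation, with $\xi_s(t)$ measurable in $s$. Put $K(t):=\int|\xi_s(t)|d\pi(s)$, and suppose that $K(t)dt\le w_\mu$ on $J$. Then, for almost every $s$, both the function $\xi_s$ and the measure $d\xi_s$ vanish on $R\cap J$.*

**Proof.** Fix $t_0\in R\cap J$. If $\liminf_{t\downarrow t_0}K(t)$ were positive, some interval $[t_0,t_0+\delta]$ would be flexible. So this lower limit is zero, and the same holds from the left. By Fatou's lemma,

$$\xi_s(t_0)=\xi_s(t_0-)=0\tag{3.3}$$

for almost every $s$.

Only countably many points of $R\cap J$ are isolated in that set from one side. Choose a countable dense subset $R_0$ of $R\cap J$ containing all of them. For almost every $s$, (3.3) holds throughout $R_0$. It then holds throughout $R\cap J$, because every other point is a limit of points of $R_0$ from both sides.

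Fix such an $s$ and a nonempty compact set $E\subset R\cap J$. By (3.3), the measure $d\xi_s$ gives mass zero to $[\min E,\max E]$ and to each bounded component of the complement of $E$. Hence $d\xi_s(E)=0$, and inner regularity completes the proof. ∎

Next we bound the derivatives of $\hat v$ along the hyperplanes $\bar u=t$ in terms of the second derivative across them. Fix $v\in\mathcal K$ and put $F:=\hat v$ and $G(t):=F(t)$, $t\in[0,1]$. The function $G$ is continuous, convex and nondecreasing.

Fix $k\ge1$ and identify $\mathcal U_k$ with $[0,1]^n$, where $n=2^k$. Write its points as $u=t+x$, with $t=\bar u$ and $x\in H:=\{x\in\mathbb R^n:\bar x=0\}$, and use $dt\,dx$ as the volume element. Then $\partial_i=n^{-1}\partial_t+D_i$. Here $D_i$ is the derivative on $H$ in the direction $e_i-1/n$, and $e_i$ is the $i$-th coordinate vector.

Let $\varphi$ be a smooth compactly supported probability density on $H$ for which the open interval

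$$J_\varphi:=\{t:\ t+\operatorname{supp}\varphi\subset(0,1)^n\}$$

is nonempty. For $t\in J_\varphi$ and continuous $\psi$ supported in $\operatorname{supp}\varphi$, put

$$F_\psi(t):=\int_HF(t+x)\psi(x)\,dx,\qquad \tilde F_\varphi(t):=\int_0^1\!\!\int_HF(t+\theta x)\varphi(x)\,dx\,d\theta.$$

The functions $F_\varphi$ and $\tilde F_\varphi$ are convex, and every $F_\psi$ is a difference of convex functions. Therefore

$$\xi^0:=F_\varphi'-G',\qquad\xi^i:=F_{D_i\varphi}',\qquad\xi^{ij}:=F_{D_iD_j\varphi}\qquad(1\le i,j\le n)$$

are right continuous and of locally bounded variation. Let $M_{ij}$ be the nonnegative measure on $J_\varphi$ whose value at a test function $\chi$ is $\langle\partial_i\partial_jF,\chi(t)\varphi(x)\rangle$.

**Lemma 3.2** *On $J_\varphi$ we have*

$$|\xi^0|\,dt\le\tilde F_\varphi'',\qquad|\xi^i|\,dt\le F_\varphi'',\qquad|\xi^{ij}|\,dt\le F_\varphi'',\tag{3.4}$$

$$M_{ij}=n^{-2}\big(G''+d\xi^0\big)-n^{-1}(\xi^i+\xi^j)\,dt+\xi^{ij}\,dt.\tag{3.5}$$

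**Proof.** Each inequality in (3.4) amounts to two linear inequalities between distributions, one for each sign. These and (3.5) are preserved under bounded pointwise limits of $F$. By Lemma 2.1 it is enough to treat an ultramodular polynomial.

The Hessian of such a polynomial has nonnegative entries. Hence

$$|\nabla^2F[y,z]|\le\nabla^2F[1,1]=\partial_t^2F\qquad\text{if }\|y\|_\infty,\|z\|_\infty\le1.\tag{3.6}$$

Integration by parts gives $\xi^i=-\int(D_i\partial_tF)\varphi\,dx$ and $\xi^{ij}=\int(D_iD_jF)\varphi\,dx$. So (3.6) yields the last two bounds in (3.4). For the first, note that $\|x\|_\infty\le1$ on $\operatorname{supp}\varphi$ and

$$\xi^0(t)=\int_0^1\!\!\int_H\nabla^2F(t+\theta x)[x,1]\,\varphi(x)\,dx\,d\theta.$$

Expanding $(n^{-1}\partial_t+D_i)(n^{-1}\partial_t+D_j)F$ and integrating against $\varphi$ gives (3.5). ∎

For each $k\geq 1$ fix one smooth compactly supported even probability density on $H$. Rescale it by positive rational factors and translate it by rational vectors of $H$. We call the resulting densities with $J_\varphi\ne\emptyset$ *basic*. There are countably many of them.

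**Lemma 3.3** *Let $\rho$ be a coherent risk measure with game $v\in\mathcal K$, such that $\rho=\mathcal C_v$ on dyadic step functions. Let $0\le\sigma\le G''$ be a measure on $(0,1)$. Suppose that $M_{ij}\ge n^{-2}\sigma$ on $J_\varphi$ for all $k,i,j$ and all basic $\varphi$. Then the measure $d\nu:=(1-\alpha)d\sigma$ satisfies $|\nu|\le1$, and $\rho=\rho_\nu+(1-|\nu|)\rho'$ with $\rho'$ coherent.*

**Proof.** Since $G$ is bounded, convex and nondecreasing, $\sigma$ is finite near zero and $\nu$ is finite. Thus $g_\sigma$ is continuous on $[0,1]$ and $g_\sigma(t)=o(t)$ as $t\downarrow0$.

Put $W(u):=F(u)-g_\sigma(\bar u)$ on $\mathcal U_k$. Convolve $W$ with the product of a mollifier in $t$ and a rational rescaling of the fixed density in $x$. By assumption, the second partial derivatives of the convolution are nonnegative at the points $t+x$ of its domain with $x$ rational. By continuity they are nonnegative at all points of its domain. Letting the scale tend to zero shows that $W$ is ultramodular, and (P4) shows that it is nondecreasing.

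Consequently $v-v_\sigma$ is monotone and supermodular on every $\mathcal D_k$. By (P1), the functional $\rho-\rho_\nu$ is monotone and sublinear on dyadic step functions. Adding a constant $a$ to its argument adds $a(1-|\nu|)$ to its value. In particular $|\nu|\le1$, and for dyadic step functions $Z$

$$\mathbb E[\eta_\nu|Z|]\le\rho_\nu(|Z|)\le\rho(|Z|)\le C\|Z\|_p,$$

where the first step is the rearrangement inequality. Hence $\eta_\nu\in L_q$ and $\rho_\nu$ is continuous on $\mathcal Z$. The above properties of $\rho-\rho_\nu$ extend to $\mathcal Z$ on approximating $Z$ by $\mathbb E[Z|\mathcal D_k]$.

If $|\nu|<1$, take $\rho':=(\rho-\rho_\nu)/(1-|\nu|)$. If $|\nu|=1$, the difference is continuous, monotone and zero on constants, so it vanishes. ∎

**Proof of Theorem 3.1(i).** Let $v_s$ be the game of $\rho_s$. Then $\int v_s\,d\pi=v_{w_\mu}$. For a dyadic step function $Z$, the two sides of the inequality $\rho_s(Z)\le\mathcal C_{v_s}(Z)$ therefore have the same integral, and so they agree almost surely.

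There are countably many such $Z$ with rational values. After discarding a null set of $s$, we may thus assume that $\rho_s=\mathcal C_{v_s}$ on all dyadic step functions. Then (2.1) holds for dyadic sets, and by continuity $v_s\in\mathcal K$.

Put $F_s:=\hat v_s$, and attach the index $s$ to the objects defined above. The function $F_s(u)$ takes values in $[0,1]$, is measurable in $s$ and is continuous in $u$. Bounded convergence and Lemma 2.1 give

$$\int F_s(u)\,d\pi(s)=g_{w_\mu}(\bar u).\tag{3.7}$$

It follows that each of the measures $G_s''$, $(F_s)_\varphi''$ and $(\tilde F_s)_\varphi''$ has average $w_\mu$ on its domain.

By (3.4), Lemma 3.1 applies to each of the families $\xi_s^0,\xi_s^i,\xi_s^{ij}$, for every $k$ and every basic $\varphi$. These are countably many families, so one exceptional null set serves for all of them. Outside it, (3.5) reduces to $M_{ij}=n^{-2}G_s''$ on $R\cap J_\varphi$. Elsewhere $M_{ij}\ge0$.

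Lemma 3.3 therefore applies with $\sigma_s:=G_s''|_R$. It gives (3.1) with $d\nu_s=(1-\alpha)d\sigma_s$. These measures are measurable in $s$, because $G_s''((a,b])=G_s'(b)-G_s'(a)$, and their average is $\mu|_R$. ∎

We turn to the construction. Write $v'\sqsubseteq v$ if $v-v'\in\mathcal K$. Call $v\in\mathcal K$ *free* if there is no nonzero finite measure $\sigma$ on $[0,1)$ with $v_\sigma\sqsubseteq v$. For finite measures $\sigma$ and $w$,

$$v_\sigma\sqsubseteq v_w\quad\Longrightarrow\quad\sigma\le w,\tag{3.8}$$

since $g_w-g_\sigma$ is then convex and nondecreasing by Lemma 2.1.

**Lemma 3.4** *Let $v\in\mathcal K$ and $v\sqsubseteq v_w$, with $w$ finite. Then $v-v_\sigma$ is free for some $\sigma\le w$.*

**Proof.** Put $v^0:=v$. Given $v^{l-1}$, choose a measure $\sigma^l$ with $v_{\sigma^l}\sqsubseteq v^{l-1}$ whose mass is at least half the supremum of the masses of such measures. Put $v^l:=v^{l-1}-v_{\sigma^l}$.

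By (3.8), $\sigma:=\sum_l\sigma^l\le w$, so $|\sigma^l|\to0$. The limit $v-v_\sigma$ of the $v^l$ belongs to $\mathcal K$. If $v_{\sigma'}\sqsubseteq v-v_\sigma$, then $v_{\sigma'}\sqsubseteq v^{l-1}$ for all $l$. Hence $|\sigma'|\le2|\sigma^l|\to0$. ∎

The next lemma is the main step. An arbitrarily small multiple of Lebesgue measure allows a fixed fraction of any measure on the same interval to be converted into free games.

**Lemma 3.5** *Let $\gamma>0$ and $I=[a,b]\subset(\gamma,1-\gamma)$, $a<b$. Let $w=w_0+c\,\ell_I$, where $c>0$ and $w_0$ is a finite measure on $I$. Then $v_w$ is the sum of finitely many free Lipschitz games and a game $v_\sigma$, where $\sigma$ is a measure on $I$ with*

$$|\sigma|\le(1-\gamma^2/16)|w_0|+c.\tag{3.9}$$

**Proof.** Let $m:=|w_0|$. If $m=0$, take $\sigma=w$. Otherwise let $C$ denote constants that depend only on $m$ and $I$.

*Step 1: moving the mass.* Partition $I$ into intervals $I_l$ of a common length $\tau$, and put $m_l:=w_0(I_l)$. Split each $I_l$ into two halves and select a half of $w_0$-mass at least $m_l/2$. Let $E$ be the union of the selected halves.

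Let $f$ equal $m_l/(2\tau)$ on the selected half of $I_l$ and $3m_l/(2\tau)$ on the other half. The measure $dw_1:=f\,d\ell_I$ then satisfies $w_1(I_l)=m_l$ and $(w_1-w_0)(E)\le-m/4$.

The function $h_0:=g_{w_1}-g_{w_0}$ vanishes to the left of $a$ and is constant to the right of $b$. Also $|h_0'|\le m_l$ on $I_l$, so $|h_0|\le\tau m$. Fix a smooth function $\beta$ equal to $0$ on $(-\infty,a]$ and to $1$ on $[b,\infty)$, and put $h:=h_0-h_0(b)\beta$. Then $h$ vanishes outside $I$, and

$$|h|\le C\tau,\qquad|h'|\le m_l+C\tau\ \text{ on }I_l,\qquad h''=w_1-w_0+f_1\,dt,\quad|f_1|\le C\tau.\tag{3.10}$$

*Step 2: the games.* Let $r_1,\dots,r_N$, $N\ge2$, be the first $N$ Rademacher functions. On $\mathcal U_N$ define

$$y_j(u):=\mathbb E[r_ju],\qquad\psi_j:=y_j^2-\frac1N\sum_{i=1}^Ny_i^2,\qquad\Phi_j(u):=g_w(\bar u)+h(\bar u)\psi_j(u).$$

Bessel's inequality gives $\sum_iy_i^2\le1$, so $y_j^2-1/N\le\psi_j\le1$. For nonnegative directions $e,e'$ of mean one, put $\Lambda:=\partial_e\psi_j+\partial_{e'}\psi_j$ and $\Lambda':=\partial_e\partial_{e'}\psi_j$. Since $|\partial_ey_i|\le1$ and $|\partial_{e'}y_i|\le1$,

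$$|\Lambda|\le4|y_j|+4N^{-1/2},\qquad|\Lambda'|\le4.$$

Freeze these coefficients at an arbitrary point $u$ of the cube, and consider the following measure in the variable $t\in\mathbb R$:

$$w+\psi_jh''+(\Lambda h'+\Lambda'h)\,dt.\tag{3.11}$$

It is carried by $I$. By (3.10) it is the sum of the nonnegative measure $(1-\psi_j)w_0$ and a measure whose density on $I_l$ is at least

$$c+m_l\Big(\frac{y_j^2}{2\tau}-4|y_j|\Big)-C\tau-\frac{\|f\|_\infty}N-\frac{4m}{\sqrt N}.$$

The expression in parentheses is at least $-8\tau$. Choose $\tau$ so small that $8\tau m+C\tau\le c/2$ and $h''(E)\le-m/8$. Then choose $N$ so large that $\|f\|_\infty/N+4m/\sqrt N\le c/2$. Now (3.11) is nonnegative for all $u,e,e',j$.

Mollify $g_w$ and $h$ in the definition of $\Phi_j$ by the same nonnegative kernel. The derivative $\partial_e\partial_{e'}$ of the resulting function at $u$ is the mollification of (3.11), evaluated at $t=\bar u$. It is therefore nonnegative. Passing to the limit shows that $\Phi_j$ is ultramodular.

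The function $\Phi_j$ is Lipschitz and vanishes for $\bar u\le a$, so it is nondecreasing by (P4). Thus $v_j(A):=\Phi_j(\mathbb E[\mathbf 1_A|\mathcal D_N])$ is a Lipschitz element of $\mathcal K$. Since $\sum_j\psi_j=0$, we have $\sum_jv_j=v_{Nw}$.

*Step 3: the remainder.* By Lemma 3.4, the game $v_j-v_{\sigma_j}$ is free for some $\sigma_j\le Nw$. By Lemma 2.1, the function $\Phi_j(u)-g_{\sigma_j}(\bar u)$ is convex in $t\in[\gamma,1-\gamma]$ along both lines $u=t$ and $u=t+\gamma r_j$.

On the first line $\psi_j=0$. On the second, $\psi_j=\theta:=\gamma^2(1-1/N)\ge\gamma^2/2$. Hence $\sigma_j\le w$ and $\sigma_j\le w+\theta h''$ on $I$. Using the first bound on $I\setminus E$ and the second on $E$, we get

$$|\sigma_j|\le|w|+\theta h''(E)\le m+c-\gamma^2m/16.$$

The free games $N^{-1}(v_j-v_{\sigma_j})$ and the measure $\sigma:=N^{-1}\sum_j\sigma_j$ have the required properties. ∎

**Proof of Theorem 3.1(ii).** First let $w$ be a finite measure on an interval $I$ as in Lemma 3.5, with $w\ge c\,\ell_I$, $c>0$. Put $\sigma^0:=w-c\,\ell_I$. For $l=1,2,\dots$, apply the lemma to $\sigma^{l-1}+2^{-l}c\,\ell_I$ and call the resulting measure $\sigma^l$.

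After $l$ steps, $v_w$ is a finite sum of free Lipschitz games plus the game of the measure $\sigma^l+2^{-l}c\,\ell_I$. By (3.9),

$$|\sigma^l|\le(1-\gamma^2/16)|\sigma^{l-1}|+2^{-l}c,$$

so $|\sigma^l|\to0$. Hence $v_w$ is a countable sum of free Lipschitz games.

Now write $V=\bigcup_{i\ge1}I_i$ with $I_i$ flexible and $w_\mu\ge c_i\ell_{I_i}$, $c_i>0$. The measure $w':=w_\mu|_V-\sum_i2^{-i}c_i\ell_{I_i}$ is nonnegative, and $w_\mu|_V$ is the sum of the measures

$$2^{-i}c_i\ell_{I_i}+w'|_{I_i\setminus(I_1\cup\dots\cup I_{i-1})}.$$

Each of these is of the kind just treated.

The atom of $\mu$ at zero contributes the game $\mu(\{0\})P$. Write $P=P(\cdot\cap B)+P(\cdot\setminus B)$, where $B=[0,1/2)$. Both terms are free. Indeed, if $v_\sigma\sqsubseteq P(\cdot\cap B)$, then $\sigma$ is concentrated at zero by (3.8), and evaluation at $\Omega\setminus B$ gives $\sigma=0$. The other term is treated in the same way.

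We have obtained $v_{w_\mu}=v_{w_\mu|_R}+\sum_jv^j$ with nonzero free Lipschitz games $v^j$. Put $\lambda_j:=v^j(\Omega)$, and let $\rho_j$ be the coherent risk measure with game $v^j/\lambda_j$ given by (P3). Formula (2.2) and monotone convergence give (3.2) for bounded $Z$.

Applying continuity to the finite partial sums, we get $\sum_j\lambda_j\rho_j(|Z|)\le\rho_\mu(|Z|)$ on all of $\mathcal Z$. Therefore

$$\sum_j\lambda_j|\rho_j(Z)-\rho_j(Z')|\le\rho_\mu(|Z-Z'|).$$

So the series converges absolutely and is continuous, and (3.2) holds on $\mathcal Z$.

Finally, suppose that $\rho_j$ has a law invariant component with weight $\lambda>0$ and game $v'$. By (P2), $v'\in\mathcal K$ and $\lambda_j\lambda v'\sqsubseteq v^j$. By law invariance $v'=G\circ P$, with $G$ continuous, $G(0)=0$ and $G(1)=1$. Lemma 2.1 shows that $G$ is convex and nondecreasing, so $G=g_w$ for a nonzero measure $w$ on $[0,1)$. A nonzero restriction $\sigma$ of $\lambda_j\lambda w$ to a compact interval then satisfies $v_\sigma\sqsubseteq v^j$. This contradicts the freeness of $v^j$. ∎

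**Remark 3.1** Part (i) remains true if the $\rho_s$ are only real valued convex risk measures with $\rho_s(0)=0$. The inequality $\rho_s(tZ)\le t\rho_s(Z)$, $t\in(0,1)$, becomes an equality after integration. Taking rational $t$ and a countable dense set of $Z$ shows that almost every $\rho_s$ is coherent.

**Example 1** Suppose that $\eta_\mu$ is continuously differentiable on $(0,1)$. Then $R=\{\eta_\mu'=0\}$ and $\mu(R)=0$. So $\rho_\mu$ is a countable convex combination of totally asymmetric risk measures. This covers the exponential and power spectral functions belonging to $L_q$, and in particular $\Gamma$.

**Example 2** Every singular $\mu$ with $\mu(\{0\})=0$ satisfies condition (c) of Corollary 3.1, but singularity is not necessary. Let $E\subset(0,1)$ be a Borel set such that both $E$ and its complement have positive measure in every interval. Restrict the mixing measure $2(1-\alpha)d\alpha$ of $\Gamma$ to each of these two sets and normalize. Both resulting measures have bounded densities and full support, and both satisfy (c). Thus $\Gamma$, for which $R$ is empty, is a convex combination of two risk measures that have the strongest form of uniqueness.

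## 4 Finite mixtures

By Theorem 3.1, an arbitrarily small multiple of Lebesgue measure near an atom of $\mu$ makes the corresponding Average Value-at-Risk avoidable. The number of terms required grows as that multiple decreases.

**Theorem 4.1** *Let $\alpha\in(0,1)$.*

(i) *Suppose that on a punctured neighborhood of $\alpha$ the measure $w_\mu$ has a density bounded by $L$. If $\rho_\mu=\sum_{j=1}^N\lambda_j\rho_j$ is a convex combination of coherent risk measures, then $\rho_j=\theta_j\mathsf{AV@R}_\alpha+(1-\theta_j)\rho_j'$, where $\rho_j'$ is coherent, $\theta_j\in[0,1]$ and*

$$\sum_{j=1}^N\lambda_j\theta_j\ge\mu(\{\alpha\})-2(1-\alpha)LN.\tag{4.1}$$

(ii) *For $\varepsilon\in(0,1)$, let $N(\varepsilon)$ be the least $N$ such that $(1-\varepsilon)\mathsf{AV@R}_\alpha+\varepsilon\Gamma$ is a convex combination of $N$ coherent risk measures, none of which has $\mathsf{AV@R}_\alpha$ as a component. With $\kappa:=(1-\varepsilon)/(1-\alpha)$,*

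$$\frac\kappa{4\varepsilon}\le N(\varepsilon)\le2+\frac{3\kappa}{2\alpha(1-\alpha)\varepsilon}.\tag{4.2}$$

**Proof.** For (i) we may assume that all weights are positive. Use the notation of the proof of Theorem 3.1(i), with $S=\{1,\dots,N\}$. By (3.7), $\lambda_s(\tilde F_s)_\varphi''\le w_\mu$.

If $\alpha\in J_\varphi$, then (3.4) gives $|\xi_s^0|\le L/\lambda_s$ almost everywhere near $\alpha$. So the jump of $\xi_s^0$ at $\alpha$ is at most $2L/\lambda_s$ in absolute value. By (3.5),

$$M_{ij}(\{\alpha\})\ge n^{-2}\big(G_s''(\{\alpha\})-2L/\lambda_s\big).$$

Lemma 3.3 therefore applies to the point mass of size $(G_s''(\{\alpha\})-2L/\lambda_s)_+$ at $\alpha$. It gives the stated decomposition, with $\theta_s$ equal to $1-\alpha$ times this size. Since $\sum_s\lambda_sG_s''(\{\alpha\})=\mu(\{\alpha\})/(1-\alpha)$, inequality (4.1) follows.

In (ii) the game is $\kappa(P(A)-\alpha)_++\varepsilon P(A)^2$. We can take $L=2\varepsilon$, and (4.1) gives the lower bound.

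For the upper bound put $r:=\alpha(1-\alpha)/3$ and $N:=1+\lceil\kappa/(2\varepsilon r)\rceil$. Take independent events $B_1,\dots,B_N$ of probability $\alpha$, and let $\mathcal G$ be the algebra they generate. On its cube define

$$d_j(u):=\max\big\{\mathbb E[(1-u)\mathbf 1_{B_j}],\ \mathbb E[u\mathbf 1_{\Omega\setminus B_j}]\big\}=\mathbb E[(1-u)\mathbf 1_{B_j}]+(\bar u-\alpha)_+.$$

For $i\ne j$ we have $d_i+d_j\ge P(B_i\setminus B_j)=3r$. So at each point at most one $d_i$ is smaller than $r$. Put $\Theta(z):=(r-z)_+^2/(2r)$, $\Psi_j:=\Theta\circ d_j$ and

$$\Phi_j(u):=\kappa(\bar u-\alpha)_++\varepsilon\bar u^2+\kappa\Psi_j(u)-\frac\kappa{N-1}\sum_{i\ne j}\Psi_i(u).$$

Let $e,e'$ be indicators of atoms of $\mathcal G$, normalized to have mean one. The derivatives $\partial_ed_i$ and $\partial_{e'}d_i$ lie in $\{0,1\}$ where $\bar u>\alpha$, and in $\{-1,0\}$ where $\bar u<\alpha$. In the sense of distributions,

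$$\partial_e\partial_{e'}\Psi_i=r^{-1}\mathbf 1_{\{d_i<r\}}\,\partial_ed_i\,\partial_{e'}d_i+\Theta'(d_i)\,\delta_\alpha(\bar u),$$

where $\delta_\alpha$ is the Dirac measure at $\alpha$. The first term lies in $[0,1/r]$, and $\Theta'(d_i)\in[-1,0]$. Hence the singular part of $\partial_e\partial_{e'}\Phi_j$ is nonnegative, and the density of its absolutely continuous part is at least

$$2\varepsilon-\frac\kappa{(N-1)r}\ge0.$$

Thus $\Phi_j$ is ultramodular. Since $d_i\ge|\bar u-\alpha|$, all $\Psi_i$ vanish near $u=0$ and at $u=1$. By (P4) and (P3), $v_j(A):=\Phi_j(\mathbb E[\mathbf 1_A|\mathcal G])$ is the game of a coherent risk measure $\rho_j$. The average of the $\rho_j$ is $(1-\varepsilon)\mathsf{AV@R}_\alpha+\varepsilon\Gamma$.

It remains to exclude $\mathsf{AV@R}_\alpha$ as a component of $\rho_j$. For $0<t<r$, obtain $A$ from $B_j$ by removing a set of probability $t$ and adding a set of probability $t$ from outside $B_j$. For $v_j$ and the pair $A,B_j$, the left side of (2.1) equals

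$$\kappa t+2\varepsilon t^2+\kappa\big(\Theta(t)-\Theta(0)\big)=\Big(2\varepsilon+\frac\kappa{2r}\Big)t^2.$$

If $\mathsf{AV@R}_\alpha$ were a component with weight $\theta>0$, then by (P2) this quantity would be at least $\theta t/(1-\alpha)$. That is impossible for small $t$. ∎

**Example 3** The sum in (3.2) cannot always be finite. Choose a bounded, continuous, positive function $f$ on $(0,1)$ with $f\le2^{-l}/l$ near $2^{-l}$, $l=1,2,\dots$. Let $w_\mu$ be a multiple of $f\,dt+\sum_l2^{-l}\delta_{2^{-l}}$, normalized so that $|\mu|=1$.

Here $R$ is empty, so $\rho_\mu$ is a countable convex combination of totally asymmetric risk measures. For a convex combination of $N$ terms, however, the right side of (4.1) is positive at $\alpha=2^{-l}$ whenever $l>2N$. Some term therefore has a law invariant component.

Under condition (c) of Corollary 3.1, formula (1.1) is the only way to write $\rho_\mu$ as a mixture of extreme points of the set of coherent risk measures on $\mathcal Z$, since $\rho_{\nu_s}$ can be extreme only if $\nu_s$ is a Dirac measure. The terms constructed in (3.2) need not be extreme. We do not know whether every $\rho_\mu$ with a flexible interval has a second mixture representation in which all terms are extreme.
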